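# The Limits of Caching in Probabilistic Theorem Proving

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic theorem proving (PTP) performs lifted inference by splitting, decomposing, and reusing the solutions of subproblems that are identical up to a renaming of constants. We determine when this strategy can run in time polynomial in the domain size $n$, for knowledge bases consisting of one soft clause with no constants and no repeated predicate. The clause may have any arity and any number of variables. We also settle the same question for a stronger cache that may permute the ground atoms of each predicate arbitrarily. There are three classes of clauses. In the first, PTP is polynomial without caching. In the second, it needs $2^{\Omega(n^2)}$ steps, but the stronger cache makes it polynomial. This class contains a clause that first-order variable elimination solves in polynomial time. In the third, even the stronger cache needs $2^{\Omega(n^{1/6})}$ entries. The lower bounds use no complexity assumption. They hold for every splitting heuristic, every lifted decomposition and every lifted split, subject to one condition on lifted splits of PTP's auxiliary predicate.

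## 1 INTRODUCTION

A central question in statistical relational learning is which models admit inference in time polynomial in the number of objects. The positive results include two-variable theories [22], their extension with counting quantifiers [16], and some classes with more variables [14]. Less is known on the negative side. Jaeger [12] and Beame et al. [3] construct hard models by encoding computations, and their conclusions depend on complexity assumptions. The dichotomies for probabilistic databases [4, 9] are also conditional, and they let each ground atom have its own weight.

For propositional model counters, unconditional bounds can be obtained by treating the trace of the search as a circuit [11]. Beame et al. [2] used this method, and Mengel and Vinall-Smeeth [17] recently obtained such bounds for the larger class of d-DNNF circuits. These bounds do not carry over to lifted search. Their basic hard example, $R(x)\vee S(x,y)\vee T(y)$ in clausal form, is easy for the probabilistic theorem prover of Gogate and Domingos [8], because its exponentially many subproblems are renamings of polynomially many.

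This paper asks how much can be gained by recognizing renamed subproblems. We consider two tests. The first is PTP's own, which renames constants. The second renames the ground atoms of each predicate freely, in the manner of symmetric component caching [15, 21]. For a single soft clause without constants or repeated predicates, we characterize exactly when each test permits a search of polynomial size. Both criteria are forbidden patterns of at most four atoms.

We first define a model of PTP's executions in which choosing steps and testing identity are free. It places one condition on lifted splits of the auxiliary predicate, which the usual counting rules satisfy. We then treat renaming of constants, and find that PTP can be exponentially slower than first-order variable elimination (FOVE), contrary to a claim in [8]. Finally, we treat renaming of ground atoms. The main difficulty is posed by clauses like $R(x,y)\vee S(y,z)\vee T(z,w)$. This clause can be solved with $2^{O(n)}$ subproblems, far fewer than the number of renamings, so the lower bound has to rest on information that survives every renaming.

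## 2 LIFTED WEIGHTED MODEL COUNTING

Throughout, $F$ is a fixed clause with no constants in which no predicate occurs twice and no atom repeats a variable. We identify an atom with its set of variables. Each variable ranges over its own copy of $[n]=\{1,\dots,n\}$. Since no predicate is repeated, a shared domain would give the same ground problem. Constants in asymptotic notation may depend on $F$.

We call the ground atoms of $F$ *tuples*. A tuple is *present* in a world if its literal in $F$ is false, and *absent* otherwise. A grounding of $F$ is therefore false iff all its tuples are present. Given a potential $\phi>0$, the task is to compute
$$Z=\sum_\omega \phi^{h(\omega)},$$
where $h(\omega)$ is the number of false groundings in world $\omega$.

PTP introduces an auxiliary atom $A$ whose arguments are all the variables of $F$. It converts $F\Leftrightarrow A$ to CNF and calls the lifted weighted model counter LWMC [8, Algorithm 5]. LWMC has two recursive steps. A *lifted decomposition* separates the CNF into independent parts and solves one part from each group of identical ones. A *lifted split* branches on a set of ground atoms of one predicate and solves one branch from each group of identical ones. Unit propagation and caching can be added to both. In all of these operations, identity is up to renaming of constants and variables [8, footnote 1].

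## 3 PROBLEM DEFINITION

We describe a subproblem by what remains of each grounding of $F$.

**Definition 1** *A* state *consists of a set $D$ of* open *tuples and a collection of* remnants. *A remnant is a nonempty subset of $D$ with one of three labels:*

- *a* soft *remnant contributes a factor $\phi$ if all its tuples are present;*
- *a* hard *remnant requires one of its tuples to be absent;*
- *a* violated *remnant requires all its tuples to be present.*

*Duplicate hard remnants are merged, and the others are kept with multiplicity. Tuples outside $D$ are* closed. *In the initial state every tuple is open and each grounding gives one soft remnant.*

The three labels correspond to the grounding's auxiliary atom being unassigned, true and false. There are three kinds of steps.

1. A *tuple split* selects a nonempty set of open tuples of one predicate and has a child for each assignment to them. The selected tuples become closed. Remnants containing an absent one are deleted, present ones are removed from the other remnants, and empty remnants are dropped. A child is unsatisfiable if the assignment breaks a requirement or the remaining requirements cannot be met.
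2. A *formula split* selects a nonempty set of soft remnants and has a child for each way of relabeling them hard or violated.
3. A *decomposition* partitions $D$ into at least two nonempty parts so that every remnant lies within a part. The parts are its children.

**Definition 2** *Two states are identical under* ground renaming *if some bijection between their open tuples preserves predicates, remnants, labels and multiplicities. For* constant renaming, *each soft or violated remnant also remembers its grounding, as its auxiliary atom does. The correspondence of tuples and groundings must then be induced by a permutation of each variable's domain.*

**Definition 3** *A* derivation *is a set $\mathcal S$ of states that contains the initial state, together with a step for each member that has a remnant, such that every satisfiable child is identical to a member of $\mathcal S$. Its* size *is $|\mathcal S|$.*

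A derivation under constant renaming is also one under ground renaming.

A run of LWMC with unit propagation and caching yields a derivation under constant renaming. Its size is at most the number of calls times a polynomial in $n$, because propagating a tuple is a split with at most one satisfiable child. The rule used to group branches does not matter, nor does the cost of counting the members of a group.

There is one condition. When a lifted split is applied to the auxiliary predicate, the branches in a group must be identical as states, violated remnants included. This holds whenever they are related by a symmetry of the current CNF, as in the counting rules that LWMC takes from [5, 13].

The size of the smallest derivation is governed by three patterns.

**Definition 4** *A* wide pair *is two atoms, each having at least two variables that the other lacks. A* triangle *is three atoms whose intersections with some three variables $\{x,y,z\}$ are $\{x,y\}$, $\{y,z\}$ and $\{z,x\}$. A* knot *consists of atoms $L,M,M',R$, where $M=M'$ is allowed, and variables $y,z\in M\cap M'$ such that*
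$$y\in L\setminus R,\qquad z\in R\setminus L,\qquad L\not\subseteq M,\qquad R\not\subseteq M'.$$

A triangle is a knot with $M=M'$. An example that needs four atoms is $L(x,y)\vee M'(x,y,z)\vee M(y,z,w)\vee R(z,w)$.

Suppose $F$ has a knot but no triangle. Then
$$L\cap R\subseteq M\cap M', \tag{1}$$
since a variable of $L\cap R$ missing from $M$ or $M'$ would form a triangle with $y$ and $z$. Hence any $x\in L\setminus M$ lies outside $R$, and any $w\in R\setminus M'$ lies outside $L$. In particular, $L$ and $R$ form a wide pair.

**Theorem 1** *Let $F$ be a soft clause as in Section 2. Under constant renaming, $F$ has derivations of polynomial size iff it has neither a triangle nor a wide pair. Under ground renaming, it has them iff it has no knot. The bounds in Table 1 hold.*

| Patterns in $F$ | Example | Constant renaming | Ground renaming |
|---|---|---|---|
| No knot, no wide pair | $R(x)\vee S(x,y)\vee T(y)$ | $n^{O(1)}$ | $n^{O(1)}$ |
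| Wide pair, no knot | $R(x,y)\vee S(z,w)$ | $2^{\Omega(n^2)}$ | $n^{O(1)}$ |
| Knot, no triangle | $R(x,y)\vee S(y,z)\vee T(z,w)$ | $2^{\Omega(n^2)}$ | $2^{\Omega(n^{1/6})}$ |
| Triangle | $R(x,y)\vee S(y,z)\vee T(z,x)$ | $2^{\Omega(n^2/\log n)}$ | $2^{\Omega(n^2/\log n)}$ |

Table 1: Size of the smallest derivation.

Theorem 1 follows from Theorems 2–6 below.

## 4 RENAMING CONSTANTS

### 4.1 THE POLYNOMIAL CASE

The decomposer and binomial rules of [8, 13] suffice for the first row of Table 1.

**Theorem 2** *If $F$ has no triangle and no wide pair, LWMC can solve it with polynomially many calls and no cache.*

*Proof.* We allow each variable to range over a subset of its domain, and use induction on the number of atoms plus the number of variables. Deleting an atom or a variable creates neither pattern. Tuples that occur in no remnant are removed by a decomposition and the base case.

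Suppose some atom has at most one variable, and split on all its tuples. Assignments with equally many present tuples give identical children, so there are at most $n+1$ calls. Each call either has no remnants or is an instance of the clause without that atom, with at most one range reduced.

Otherwise every two atoms intersect, as there is no wide pair. We claim that all atoms share a variable. If not, a minimal family with empty intersection has at least three members. For each of three members, choose a variable that lies in every member except that one. This gives a triangle. So a shared variable exists, and its values decompose the state into identical parts. One call, with that variable fixed, solves them all. □

### 4.2 FOLLOWING A WORLD

Fix a derivation and a world $\omega$. A *walk* starts at the initial state and proceeds as follows. The current state is identical to a member of the derivation, and we carry that member's step over to it through the renaming. At a split we move to the child that agrees with $\omega$. At a decomposition we move to a part of our choice.

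Every state visited is satisfied by $\omega$, and hence is identical to a member of the derivation. Each step reduces the number of open tuples plus soft remnants, so a walk that is not stopped ends at a state without remnants.

At any point of a walk, let $P$ be the set of closed tuples that are present in $\omega$. Call a grounding *live* if all its tuples lie in $D\cup P$.

**Proposition 1** *At every state of a walk, the remnants are exactly the nonempty sets of open tuples of live groundings. A hard remnant contains a tuple that is absent in $\omega$. A remnant with no hard copy has one copy for each live grounding that produces it.*

*Proof.* The statements hold initially, and splits preserve them by definition. Consider moving to a part $D'$ of a decomposition. A live grounding that meets $D'$ has all its open tuples in $D'$, so it stays live and keeps its remnant. No grounding becomes live, since $D\cup P$ can only shrink. □

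### 4.3 WIDE PAIRS

**Theorem 3** *If $F$ has a wide pair, every derivation under constant renaming has size $2^{\Omega(n^2)}$.*

*Proof.* Let $R,S$ be the pair, and draw $\omega$ as follows. A tuple of $R$ or $S$ in which all variables of $R\cap S$ equal 1 is present with probability $1/2$, independently. The other tuples of $R$ and $S$ are absent, and all tuples of other predicates are present. With probability $1-o(1)$, each of $R$ and $S$ has at least $n^2/4$ present tuples. Assume that this is so.

Walk until $P$ contains at least $n^2/8$ tuples of $R$ or at least $n^2/8$ tuples of $S$. Until then both predicates have open present tuples, and any such tuple of $R$ shares a remnant with any such tuple of $S$. All these tuples therefore lie in one part of any decomposition, and we follow that part.

The walk thus stops after a tuple split, say on $R$, while $S$ still has an open present tuple. Every $R$-tuple in $P$ occurs with this tuple in a false grounding, whose remnant is not hard. So the $R$-tuples in $P$ are exactly the closed $R$-tuples in the groundings that the state remembers.

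If $F$ has $v$ variables, this set is one of at most $|\mathcal S|(n!)^v$ sets that do not depend on $\omega$. A fixed set of at least $n^2/8$ tuples of $R$ is entirely present with probability at most $2^{-n^2/8}$. The same holds for $S$, so
$$1-o(1)\le 2\,|\mathcal S|\,(n!)^v\,2^{-n^2/8}. \qquad □$$

For $F=R(x,y)\vee S(z,w)$ we have
$$Z=\sum_{i,j}\binom{n^2}{i}\binom{n^2}{j}\phi^{ij}.$$
The two atoms share no variable, so FOVE evaluates this sum in polynomial time by counting elimination [5]. Thus PTP, with the notion of identity it specifies, does not simulate FOVE. The argument for Theorem 5 of [8] assumes that LWMC can group whatever FOVE can. The assumption fails here because two binary relations of equal size need not be related by a renaming of constants.

## 5 RENAMING GROUND ATOMS

Ground renaming removes this obstacle. We now determine which obstacles remain.

### 5.1 CLAUSES WITHOUT KNOTS

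Two atoms *overlap* if they intersect and neither contains the other. The components of the overlap relation are a classical tool [7], and the second half of the next proof is a standard argument about them.

**Proposition 2** *Let $F$ have no knot and at least two atoms. Then either some variable occurs in every atom, or there is a nonempty proper subset $\mathcal A$ of the atoms such that every other atom contains $W=\bigcup\mathcal A$ or is disjoint from it.*

*Proof.* Suppose first that the overlap graph is connected. Let $\mathcal C$ be a maximal connected set of atoms that have a common variable, and call this variable $y$. If $\mathcal C$ omits an atom, some $R\notin\mathcal C$ overlaps some $M'\in\mathcal C$. Choose $z\in R\cap M'$. By maximality, $y\notin R$ and $z$ is not common to $\mathcal C$. Since $\mathcal C$ is connected, it contains overlapping atoms $M$ and $L$ with $z\in M\setminus L$. Then $L,M,M',R$ form a knot. Hence $y$ occurs in every atom.

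Now suppose the graph is disconnected. If an atom $e$ outside a component contains a member $f$, it contains all members. Indeed, an atom overlapping $f$ meets $e$, cannot contain $e$, and does not overlap $e$, so it lies inside $e$.

Let $\mathcal A$ be a component whose union $W$ is smallest, breaking ties in favor of more atoms. Suppose $e\notin\mathcal A$ meets $W$ without containing it. Then $e\subsetneq f$ for some $f\in\mathcal A$, so $f$ contains the union $W'$ of the component of $e$. Minimality gives $W'=f=W$, and therefore $\mathcal A=\{f\}$. But $e\ne W'$, so the component of $e$ has at least two atoms. This contradicts the choice of $\mathcal A$. □

**Theorem 4** *If $F$ has no knot, it has derivations of polynomial size under ground renaming, in which every split is on a single tuple. Moreover, $Z$ can be computed with polynomially many arithmetic operations.*

*Proof.* Regard $h$ as a polynomial with one indeterminate per tuple and one monomial per grounding. Let the variables have arbitrary nonempty ranges, with $N$ groundings in all. We construct a decision tree that evaluates $h$ and whose residual polynomials, constant terms included, fall into $(N+1)^{O(1)}$ classes under ground renaming.

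We use induction on the number of atoms plus variables. Deleting either creates no knot. A variable that occurs in no atom only scales $h$, and a single atom without variables is trivial. Two cases remain.

*Some variable occurs in every atom.* Then $h$ is a sum of copies of a smaller polynomial on disjoint tuples. Evaluate the copies one after another. The class of a residual is determined by the number of untouched copies, the total value of the finished ones, and the class of the current one.

*There are $\mathcal A$ and $W$ as in Proposition 2.* Write $h=\sum_a m_aq_a$, where $a$ ranges over assignments to $W$. Here $m_a$ is the monomial of the atoms in $\mathcal A$, and $q_a$ is the polynomial of the other atoms with $W$ fixed to $a$. Each of those atoms contains all of $W$ or none of it. So every permutation of the assignments $a$ is realized by a renaming of their tuples that permutes the $q_a$ accordingly.

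First evaluate $h_{\mathcal A}=\sum_a m_a$ by induction. If two residuals of $h_{\mathcal A}$ are in the same class, match their surviving terms, including the terms equal to 1, and permute the $q_a$ in the same way. This shows that the corresponding residuals of $h$ are in the same class. When $h_{\mathcal A}$ has been found to equal $k$, a sum of $k$ of the $q_a$ remains. If $k>0$, this is the polynomial of the other atoms with $W$ replaced by one variable whose range has size $k$. Induction applies to each of the at most $N$ such values of $k$.

To obtain a derivation, take one representative of each class and drop its constant term. After each split, use a decomposition to remove the tuples that no longer occur. The construction describes each residual by a bounded number of integers and gives the descriptions of its two children. Dynamic programming over these descriptions computes $Z$. □

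An example with a wide pair and no knot is $R(x,y)\vee S(y,z)\vee T(x,y,z,w)\vee U(w,v)$.

### 5.2 VIEWS AND POINTERS

Each remaining lower bound concerns three or four *essential* atoms. We use worlds in which all tuples of the other atoms are present.

The *view* of a state is obtained by deleting the inessential tuples from $D$ and from all remnants, and dropping empty sets. A resulting set is *marked* if it comes from at least one hard remnant. The *count* of an unmarked set is its number of copies divided by $n^j$, where $j$ is the number of variables in no essential atom. A set that does not occur has count 0. Identical states have isomorphic views.

From now on, groundings are those of the essential atoms. Proposition 1 gives the following facts along any walk.

- The sets of the view are the nonempty sets of open tuples of live groundings.
- A set of present tuples is unmarked.
- The count of an unmarked set is the number of live groundings that produce it.

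A *pointer* to an open tuple names its image in the identical member of the derivation. An object computed from the view and $k$ pointers therefore belongs to a list of $|\mathcal S|\,n^{O(k)}$ candidates, and this list is fixed before the world is drawn. We will compute objects that are unlikely to agree with a random world, and take a union bound over the list.

### 5.3 TRIANGLES

Call a variable *private* if it occurs in exactly one of the three atoms of a given triangle.

**Theorem 5** *If $F$ has a triangle, every derivation under ground renaming has size $2^{\Omega(n^2/\log n)}$. If the triangle has no private variable, the size is $2^{\Omega(n^2)}$.*

*Proof.* The essential atoms are $R\ni x,y$, $S\ni y,z$ and $T\ni z,x$. Consider the tuples in which every non-private variable other than $x,y,z$ equals 1. Group them by their values of $x,y,z$ into *edges* $xy$, $yz$ and $xz$ of a complete tripartite graph with classes $X,Y,Z$. Each edge is made present, with all its tuples, independently with probability $1/2$. All other essential tuples are absent.

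With probability $1-o(1)$, any two vertices of one class have at least $n/5$ common neighbors through present edges in each other class. Assume this.

An edge is *touched* if one of its tuples is closed, and *spent* if all are. Let $P(e)$ be the number of tuples of edge $e$ in $P$. Put $\alpha=1/1000$ and $s=\log_2|\mathcal S|+Cn\log n$, where $C$ is a large constant. We may assume $s\le cn^2$ for a sufficiently small constant $c>0$, since otherwise we are done.

*The walk.* Stop as soon as at least $\alpha n^2$ edges are spent. Before then, call a vertex *light* if it has at most $n/10$ spent edges. At most $20\alpha n$ vertices are not light.

Let $x$ be light, and take open tuples on $xy$ and $xy'$. There is a $z$ with $yz$ and $y'z$ present and $xz$ unspent, and an open tuple on $xz$ shares a set with each of the two. The same argument applies with the classes permuted, so all open tuples at a light vertex are connected. Each light vertex has unspent edges to more than $n/2$ light vertices of each other class. Hence the open tuples at all light vertices lie in one part of any decomposition.

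We follow that part, which spends at most $(20\alpha n)^2\le\alpha n^2$ further edges. A split closes tuples of at most one predicate. So when the walk stops, some two predicates have at most $2\alpha n^2$ spent edges between them. The rest of the proof concerns this final state.

*Step 1: few touched edges are exposed.* A vertex *exposes* a touched edge between the other two classes if its edges to both endpoints are unspent.

Given $x$, point to an open tuple on each unspent edge at $x$, and consider the two pointers on $xy$ and $xz$. The edge $yz$ is touched and present iff these two tuples alone form a set of the view. It is touched and absent iff they do not, and they lie in fewer three-element sets than $yz$ has tuples. We thus recover all edges exposed by $x$, together with their values.

A fixed assignment to more than $s$ edges is correct with probability at most $2^{-s}$. By the union bound, with probability $1-o(1)$ no vertex of any class exposes more than $s$ edges. Assume this too.

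*Step 2: the spent edges cluster at vertices.* At most $3ns$ triples $(x,y,z)$ have exactly one spent edge, since that edge is exposed. Each spent edge of the third predicate lies in $n$ triples, and at most $2\alpha n^3$ triples contain a spent edge of the other two. So at most $4\alpha n^2+3s\le5\alpha n^2$ edges are spent in all.

On the other hand, at least $\alpha n^3/3-3ns$ triples have two or more spent edges. After permuting the names of the classes, at least $\alpha n^3/10$ triples have both $xy$ and $yz$ spent.

Choose $y_0$ with at most $5\alpha n$ spent edges. Let $A\subseteq X$ and $B\subseteq Z$ be its neighbors through unspent edges. By Step 1, at most $s$ edges between $A$ and $B$ are spent.

For a vertex $y$, let $o_A$ and $t_A$ be the numbers of unspent and of touched edges from $y$ to $A$, and define $o_B,t_B$ likewise. Put $E(y)=o_At_B+t_Ao_B$. In each triple counted by $E(y)$, either $xz$ is spent or the touched edge is exposed. Hence $\sum_yE(y)\le4ns$.

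One of $o_A,t_A$ is at least $n/4$, and so is one of $o_B,t_B$. It follows that
$$\min(o_A+o_B,\;t_A+t_B)\le 32E(y)/n .$$
Indeed, if both $t$'s or both $o$'s are at least $n/4$, the other sum is at most $4E(y)/n$. Otherwise $E(y)\ge n^2/16$.

Let $Y_0$ be the set of $y$ with $o_A+o_B\le t_A+t_B$. An edge from $y$ to $A\cup B$ is *exceptional* if it is unspent and $y\in Y_0$, or touched and $y\notin Y_0$. There are at most $128s$ exceptional edges.

A triple with $xy,yz$ spent and $y\notin Y_0$ either has an exceptional edge or has $x\notin A$ and $z\notin B$. There are at most $128sn+25\alpha^2n^3$ such triples, so $|Y_0|\ge\alpha n/20$.

*Step 3: the view reveals a matrix product.* A *description* lists:

- the member of the derivation and the naming of the classes;
- $A$, $B$, and pointers on the unspent edges at $y_0$;
- $Y_0$ and the spent edges between $A$ and $B$;
- the exceptional edges $e$, with their numbers $P(e)$.

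There are $2^{O(s\log n)}$ descriptions. Without private variables $P(e)\in\{0,1\}$, and there are only $2^{O(s\log(n^2/s))}$.

For an unspent edge $xz$ between $A$ and $B$, any $T$-tuple that forms a set with the pointers on $xy_0$ and $y_0z$ is an open tuple of $xz$, and there is such a tuple. If $xz$ is present, the singleton of this tuple is unmarked. Its count is a number $c_{xz}$, determined by the description, that satisfies
$$c_{xz}=\sum_yP(xy)P(yz). \tag{2}$$
For a non-exceptional edge $e$ in (2), $P(e)=|e|$ if $y\in Y_0$ and $e$ is present, and $P(e)=0$ otherwise.

Fix a description, and use this rule and the listed numbers to define $P(e)$ in every world. We bound the probability that (2) holds for all present edges $xz$ between $A$ and $B$ not listed as spent.

Choose $k=\lceil\alpha n/40\rceil$ vertices of $Y_0$, each with at most $n/100$ exceptional edges. Choose $\lceil n/2\rceil$ vertices of $A$, each with at most $k/4$ exceptional edges and at most $n/100$ spent edges to $B$. Both choices are possible when $c$ is small.

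Reveal the $T$-edges first. By our assumption on neighbors, we need only consider outcomes in which each chosen $x$ has an equation (2) for a set $B_x$ of at least $n/6$ vertices $z$.

Reveal the $S$-edges next, and consider the matrix $(P(yz))$ with the $k$ chosen rows and the columns $B_x$. Each row is uniform over at least $2^{n/6-n/100}$ vectors. A subspace of dimension at most $k$ contains at most $2^k$ of them, because its elements are determined by $k$ coordinates (Odlyzko's observation [18]). So a row lies in the span of the earlier rows with probability at most $2^{-n/8}$. The rank is below $k/2$ for some chosen $x$ with probability at most $n2^k2^{-nk/16}$.

Otherwise, each chosen $x$ has at least $k/4$ independent rows $y$ for which $xy$ is not exceptional. Given the other $R$-edges at $x$, the equations determine these edges. Edges at different $x$ are independent, so all equations hold with probability at most $2^{-nk/8}$.

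Each description thus succeeds with probability $2^{-\Omega(n^2)}$, while some description succeeds with probability $1-o(1)$. This gives $s=\Omega(n^2/\log n)$, and $s=\Omega(n^2)$ without private variables. □

The clause $R(x,y)\vee S(y,z)\vee T(z,x)$ has $3n^2$ tuples. For this clause, enumerating the worlds is therefore optimal up to a constant factor in the exponent.

### 5.4 KNOTS WITHOUT TRIANGLES

The last proof could afford $n$ pointers because it recovered about $n^2$ bits. That much information need not be available here. We instead hide random real numbers in the densities of the world. The counts in a view then cluster around these numbers, and the clusters can be found without knowing which constant is which.

**Theorem 6** *If $F$ has a knot and no triangle, every derivation under ground renaming has size $2^{\Omega(n^{1/6})}$.*

*Proof.* The essential atoms are $L,M,M',R$. Choose $x\in L\setminus M$ and $w\in R\setminus M'$. By (1), $x,y\in L\setminus R$ and $z,w\in R\setminus L$. Set
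$$\gamma=2^{-36},\quad b=\lfloor\gamma n^{1/6}/3\rfloor,\quad \varepsilon=\gamma/b,\quad b'=\lceil4b/\varepsilon\rceil,\quad\theta=\gamma\varepsilon^2/b'.$$
Then $b'\le5b/\varepsilon$ and $\theta\ge\gamma^4/(5b^4)$. For large $n$ this gives
$$\frac1n\le\theta\le\varepsilon,\qquad \frac{2}{\varepsilon^2n}+\frac{n^{-0.9}}{\varepsilon}\le\frac\theta4 . \tag{3}$$
Suppose that $|\mathcal S|\le2^b$.

*The world.* Draw $p_1,\dots,p_b$ and $d_1,\dots,d_{b'}$ independently and uniformly from $I=[0.9,0.95]$. Extend them periodically to functions $p$ and $d$ on $[n]$. Let $G\subseteq[n]^2$ contain each pair $(y,z)$ independently with probability $p(y)p(z)$. Consider the conditions

- (a) all variables of $L\cap R$ equal 1;
- (b) $x\le d(y)n$;
- (c) $(y,z)\in G$;
- (d) $w\le d(z)n$.

An essential tuple is present iff it satisfies every condition all of whose variables it contains. All essential atoms are subject to (a). In addition, $L$ is subject to (b), and $R$ to (d). Atom $M$ is subject to (c), and to (d) if $w\in M$. Atom $M'$ is subject to (c), and to (b) if $x\in M'$. In particular:

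$(*)$ If the $L$-tuple and $M$-tuple of a grounding are present, so is its $M'$-tuple.

Hoeffding's inequality [10] says that a sum of $m$ independent variables in $[0,1]$ deviates from its mean by more than $a$ with probability at most $2e^{-2a^2/m}$. So with probability $1-o(1)$, every $y$ and every $z$ has at least $0.8n$ neighbors in $G$. A union bound over $4^n$ pairs of sets shows that, again with probability $1-o(1)$,
$$\Big|\sum_{z\in J}\sum_y\lambda(y)\big(G(y,z)-p(y)p(z)\big)\Big|\le n\sqrt{|J|} \tag{4}$$
for all $J\subseteq[n]$ and $\lambda\in\{0,1\}^n$, and likewise with $y$ and $z$ exchanged. By convexity, (4) extends to $\lambda\in[0,1]^n$. Assume these properties.

*The walk.* A *row* is an assignment to $L\cap M$ that satisfies (a). It is *exhausted* if less than a fraction $\theta$ of the $L$-tuples extending it are open and present. *Columns* and their exhaustion are defined in the same way from $R\cap M'$ and $R$. Initially nothing is exhausted. Stop as soon as a quarter of the rows or a quarter of the columns are.

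Before then, more than $3n/4$ values of $y$ have an open present $L$-tuple, and more than $3n/4$ values of $z$ have an open present $R$-tuple. Two such tuples share a set whenever $(y,z)\in G$. Any two values of $y$ have at least $0.6n$ common neighbors, and each $z$ has at least $0.8n$ neighbors. So all open present tuples of $L$ and $R$ lie in one part of any decomposition. We follow that part, which exhausts nothing.

The walk therefore stops after a split on $L$ or on $R$. The construction is symmetric under exchanging $(L,M,x,y)$ with $(R,M',w,z)$, so we treat a split on $L$ and double the final probability. In the final state at least a quarter of the rows are exhausted, and less than a quarter of the columns.

Choose a uniformly random grounding satisfying (a). Let $l,t,r$ be its $L$-, $M$- and $R$-tuples, and let $\mathcal E$ be the event that its row is exhausted. The notation $\Pr$ refers to this choice. Note that $l$ and $r$ are independent. There are three cases.

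*Case 1: $\Pr[\neg\mathcal E,\ t\in P,\ r\in D]\ge n^{-0.9}$.* We recover part of $G$.

For each $y$ choose a random row with that value, and for each $z$ choose a random $R$-tuple $r_z$ with that value satisfying (a). By averaging, some choice gives at least $n^{1.1}$ pairs $(y,z)$ for which the row is not exhausted, $r_z$ is open, and some $M$-tuple in $P$ agrees with both. Point to each open $r_z$, and to an open present tuple $l_y$ in each chosen row that is not exhausted.

By $(*)$, for each of these pairs the view has a set that contains $l_y$ and $r_z$ but no $M$-tuple. Conversely, any such set implies $(y,z)\in G$. So at most $2n$ pointers determine a subset of $G$ of size at least $n^{1.1}$. Over the choice of the world, this case has probability at most
$$|\mathcal S|\,n^{O(n)}\,0.91^{\,n^{1.1}}=o(1).$$

*Case 2: some open $R$-tuple $r_0$ satisfying (a) has $\Pr[\mathcal E,\ t\text{ open and present}\mid r=r_0]\ge\varepsilon$.* We locate many of the $d_i$.

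There is a present $R$-tuple $r_1$ that agrees with $r_0$ on $M\cap R$. If $w\in M$, then $r_0$ itself is present, since it agrees with a present $M$-tuple. Otherwise change its $w$ to 1.

For each $M$-tuple $t_0$ that shares a set with $r_0$, define $f(t_0)$ as follows. Take the unmarked sets that contain $t_0$ and no $L$-tuple. If $r_1$ is open, add up the counts of those containing $r_1$. If $r_1$ is closed, add up the counts of those containing no $R$-tuple. At most $N=n^{|M\setminus R|}$ tuples $t_0$ are involved.

Call $t_0$ *good* if it is open, present, agrees with $r_0$ and lies in an exhausted row. There are at least $\varepsilon N$ good tuples. By $(*)$, each of them shares a set with $r_0$. For a good tuple, all sets of the form just described consist of present tuples and so are unmarked. Since $L\setminus M$ and $R\setminus M$ are disjoint,
$$f(t_0)=\nu\,\Pr[l\in P\mid t=t_0],$$
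where $\nu\le n^{O(1)}$ is a positive integer that is the same for all good $t_0$. As $x\notin M$ and the row is exhausted, $f(t_0)/\nu\in[d(y)-2\theta,\,d(y)]$.

Let $\Lambda$ be the set of $a\in I$ such that at least $\varepsilon N/(2b')$ tuples $t_0$ have $f(t_0)/\nu\in[a-2\theta,a]$. Each tuple accounts for an interval of length $2\theta$, so $\Lambda$ has measure at most $4\theta b'/\varepsilon=4\gamma\varepsilon$.

Each residue of $y$ modulo $b'$ has at most $2N/b'$ good tuples. Hence at least $\varepsilon b'/4\ge b$ residues have at least $\varepsilon N/(2b')$ good tuples, and their numbers $d_i$ lie in $\Lambda$. For a fixed $\Lambda$ this has probability at most
$$\binom{b'}{b}(80\gamma\varepsilon)^b\le(400e\gamma)^b\le4^{-b}.$$
The view, $\nu$ and at most two pointers determine $\Lambda$. So this case has probability at most $|\mathcal S|\,n^{O(1)}4^{-b}=o(1)$.

*Case 3: neither of the above.* We locate many of the $p_i$.

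For an open $R$-tuple $r_0$, take the sets that contain $r_0$ and no tuple of $L$ or $M$. If none is marked, let $g(r_0)$ be their total count divided by the number of groundings through $r_0$. Otherwise leave $g(r_0)$ undefined.

By $(*)$, $g(r_0)$ is defined whenever $r_0$ is present. It is 0 if $r_0$ violates (a), or if $r_0$ is absent and $w\in M$. Call the remaining tuples with $g$ defined *regular*. For a regular $r_0$, $(*)$ gives
$$g(r_0)=\Pr[l\in P,\ t\in P\mid r=r_0],$$
and, given $r=r_0$, the tuple $t$ is present iff $(y,z)\in G$.

Put $\lambda(y)=\Pr[\mathcal E,\ l\text{ present}\mid y]$ and $\kappa=\frac1n\sum_y\lambda(y)p(y)$. At least a quarter of the rows are exhausted, so $0.2\le\kappa\le1$ for large $n$. For a regular $r_0$ with value $z$,
$$\begin{aligned}g(r_0)={}&\frac1n\sum_y\lambda(y)G(y,z)\\&+\Pr[\neg\mathcal E,\ l\in P,\ t\in P\mid r=r_0]\\&-\Pr[\mathcal E,\ l\text{ and }t\text{ present, at least one open}\mid r=r_0].\end{aligned}$$

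Let $N'$ be the number of $R$-tuples satisfying (a). By (4), the first term is within $\varepsilon$ of $\kappa p(z)$ for all but $2/\varepsilon^2$ values of $z$. Since Case 1 fails, Markov's inequality shows that the second term exceeds $\varepsilon$ for at most $n^{-0.9}N'/\varepsilon$ open tuples. Since Case 2 fails, the third probability is at most $\theta+\varepsilon\le2\varepsilon$. Thus, by (3), all but $\theta N'/4$ regular tuples are *accurate*, meaning that
$$|g(r_0)-\kappa p(z)|\le3\varepsilon .$$

Round $\kappa$ up to a multiple $\tilde\kappa$ of $\varepsilon$. Let $\Lambda$ be the set of $a\in I$ such that at least $\theta N'/(4b)$ tuples satisfy $|g(r_0)-\tilde\kappa a|\le4\varepsilon$. We say that these tuples *support* $a$.

The set $\Lambda$ is small. A tuple with $g=0$ supports nothing. A point supported by an accurate tuple is within $40\varepsilon$ of some $p_i$, and such points have measure at most $80\varepsilon b$. Each inaccurate tuple supports an interval of length at most $40\varepsilon$, so the points of $\Lambda$ supported only by inaccurate tuples have measure at most $40\varepsilon b$. The total is at most $120\gamma$.

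Yet $\Lambda$ contains many $p_i$. Let $m_i\le2/b$ be the fraction of all columns that are not exhausted and have $z\equiv i \pmod b$. Let $\beta_iN'$ be the number of inaccurate regular tuples with that residue. The residue then has at least $(\theta m_i-\beta_i)N'$ accurate tuples. The numbers $\theta m_i-\beta_i$ are each at most $2\theta/b$, and their sum is at least $3\theta/4-\theta/4=\theta/2$. So at least $b/8$ of them are at least $\theta/(4b)$, and for these $p_i\in\Lambda$.

A fixed set of measure at most $120\gamma$ contains $b/8$ of the $p_i$ with probability at most $2^b(2400\gamma)^{b/8}\le4^{-b}$. The view and $\tilde\kappa$ determine $\Lambda$. A union bound over the candidates of measure at most $120\gamma$ shows that this case has probability at most $|\mathcal S|\,n^{O(1)}4^{-b}=o(1)$.

The three cases and their mirror images have total probability $o(1)$, but one of them occurs with probability $1-o(1)$. Hence $|\mathcal S|>2^b$ for all large $n$. □

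### 5.5 DISCUSSION

Merging isomorphic subproblems has been studied in search [15, 21] and in knowledge compilation [1]. In proof complexity, lower bounds against a symmetry rule were obtained by choosing formulas with no useful symmetry [20]. That approach is unavailable here, since our inputs are invariant under every permutation of the constants. Quist et al. [19] prove lower bounds for ordered diagrams whose nodes are merged under bit flips and phase changes, which do not permute the variables. Lower bounds for symmetric circuits [6] require the computation to be symmetric and count every gate. A derivation need not be symmetric, and it pays once for each isomorphism class. To our knowledge, Theorem 1 is the first unconditional classification for lifted search with an unbounded cache.

Our bounds concern splitting, decomposition and reuse on PTP's encoding. They do not show that $Z$ is hard for all algorithms. In particular, they do not cover algorithms that introduce further predicates, use inclusion–exclusion, or delete subsumed clauses before comparing states.

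Softness matters. The hard version of $R(x,y)\vee S(y,z)\vee T(z,w)$ is the negation of a $\gamma$-acyclic conjunctive query without self-joins, and its models can be counted in polynomial time [3].

We do not claim that the exponent $1/6$ is optimal. For the soft version of this clause, one can split on all of $R$, split on all of $T$, and then decompose. The two degree histograms determine the state after the splits, so the derivation has size $2^{O(n)}$.

## 6 CONCLUSION

We have determined which soft clauses without constants or repeated predicates have PTP derivations of polynomial size. Under renaming of constants, the original decomposer and binomial rules already solve all of them, and they do not include every clause that FOVE solves. Under renaming of ground atoms, they are exactly the clauses without knots. Within this model, no splitting heuristic or rule for grouping identical subproblems can enlarge either class.

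Open problems include: closing the gap between $2^{\Omega(n^{1/6})}$ and $2^{O(n)}$ for the three-atom path; removing the logarithm from Theorem 5; and extending the classification to repeated predicates, several clauses and hard formulas.
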